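# When Partial Correlation Equals Conditional Correlation in Linear Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-phase algorithm of Wang and Chan [15] uses partial correlation in place of conditional correlation in linear models with arbitrary disturbances. We ask in which linear models the two quantities agree. We show that if they always agree, then every connected component of the Bayesian network is either Gaussian or a tree in which no vertex has two children. Every such tree does carry non-Gaussian models with exact agreement. A non-Gaussian vertex with two children makes some partial correlation overstate the mean conditional correlation, and we give a lower bound of optimal form for this bias. We also determine all linear models in which every regression is linear. Faithfulness is not assumed, and only second moments are needed.

**Categories and Subject Descriptors**

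G.3 [**Probability and Statistics**]: *Correlation and regression analysis*

**General Terms**

Theory

**Keywords**

Bayesian networks, partial correlation, linear non-Gaussian models

## 1. INTRODUCTION

Partial correlation removes the linear effect of a set of variables, while conditional correlation holds those variables fixed. The two can differ [9]. Baba, Shibata and Sibuya [2] proved that the partial covariance matrix equals the expected conditional covariance matrix exactly when the regression is linear. Wang and Chan [15, section 3.1] assert that linear simultaneous equation models (SEMs) always have linear regressions, and on this ground they apply partial correlation to non-Gaussian data. The assertion is false in general. This leaves the question of which networks and disturbances make it, or its conclusion, true.

The closest earlier work gives sufficient conditions or treats a single regression. The two correlations agree for elliptical laws, and for independent members of a convolution family conditioned on their sum [2, 3]. Linearity of one regression between linear forms is a classical subject [7], and the condition for two summands is called matching in [1]. Lévy processes have linear regressions between time points [10]. Requiring linear regression for all linear combinations of the variables leads to ellipticity [5], but a causal discovery algorithm conditions only on the variables themselves. In recent work on causal discovery, accidentally linear regressions are excluded by assumption [11], and the gap between zero correlation and independence is shown by example [8]. We know of no classification for networks.

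In this paper, we show that: (i) agreement of the two correlations forces each component to be Gaussian or a tree directed towards one sink, even when linear regression is not assumed; (ii) a non-Gaussian vertex with two children causes a bias of known direction, with a lower bound that does not depend on the size of the network; (iii) the models with linear regressions can be listed completely.

Section 2 gives the definitions and states the results. Section 3 constructs the non-Gaussian models. Section 4 analyzes the bias and proves that no other network is possible. Section 5 works out examples, and section 6 concludes.

## 2. GAUSSIAN-OR-TREE DICHOTOMY

### 2.1 Preliminaries

**Definition 2.1** A **linear SEM** on $V=\{1,\dots,N\}$ is a system

$$x_i=\sum_{j<i}c_{ij}x_j+e_i, \tag{1}$$

where the disturbances $e_i$ are independent and have densities, mean zero and finite variances $\sigma_i^2$. Its network has an edge $j\to i$ when $c_{ij}\ne0$. A vertex is **Gaussian** if its disturbance is. An edge or a connected component is Gaussian if all its vertices are.

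**Definition 2.2** Let $u\ne v$ and $Z\subseteq V\setminus\{u,v\}$. The **partial correlation** $\rho_{uv\cdot Z}$ is the correlation between the least squares residuals of $x_u$ and $x_v$ on $x_Z$. The **conditional correlation** $\rho_{uv|Z}$ is the correlation of $x_u$ and $x_v$ in their conditional law given $x_Z$. The model is **exact** if $\rho_{uv|Z}=\rho_{uv\cdot Z}$ almost surely for all $u,v,Z$.

**Remark 2.1** Since $x$ has a density, the conditional covariance matrix of $(x_u,x_v)$ is almost surely positive definite. Thus $\rho_{uv|Z}$ is well defined and lies in $(-1,1)$.

**Definition 2.3** The model has **linear regressions of order $k$** if $E(x_u|x_Z)$ is linear in $x_Z$ for every $u$ and every $Z$ of size $k$.

**Definition 2.4** A vertex is **diverging** if it has at least two children. A component without diverging vertices is a **converging tree**. In such a tree, each vertex $i$ has a unique directed path to the unique sink. We write $\lambda_i$ for the product of the weights on this path, with $\lambda_i=1$ at the sink, and put $\varepsilon_i=\lambda_ie_i$.

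**Definition 2.5** An edge $i\to j$ of a converging tree is **matched** if $E(\varepsilon_i\mid\varepsilon_i+\varepsilon_j)$ is linear. The tree is matched if all its edges are.

**Remark 2.2** Let $\nu_i$ and $\chi_i$ be the variance and characteristic function of $\varepsilon_i$. Matching says that $\varepsilon_i/\nu_i-\varepsilon_j/\nu_j$ has mean zero given $\varepsilon_i+\varepsilon_j$. By uniqueness of Fourier transforms, this is equivalent to

$$\chi_i'\chi_j/\nu_i=\chi_i\chi_j'/\nu_j\quad\text{on }\mathbb R. \tag{2}$$

When there are no zeros, (2) reads $\chi_i^{1/\nu_i}=\chi_j^{1/\nu_j}$, as in [1]. It holds for identically distributed variables, and for increments of one Lévy process.

### 2.2 Statement of the Dichotomy

The following three theorems are proved in sections 3 and 4.

**Theorem 2.1** In an exact linear SEM, every component is Gaussian or a converging tree. Conversely, on any converging tree, with any weights and any disturbance variances, there is an exact model with no Gaussian vertex.

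At a diverging vertex, agreement fails even on average.

**Theorem 2.2** Let $u$ have children $j<v$, and put $Z=\{1,\dots,v-1\}\setminus\{u\}$. Then $\rho_{uv|Z}$ has the sign of $\rho_{uv\cdot Z}$, and

$$\Delta:=|\rho_{uv\cdot Z}|-E|\rho_{uv|Z}|\ \ge\ 0 .$$

Equality holds if and only if $u$ and all its children smaller than $v$ are Gaussian. If $e_u/\sigma_u$ is at Kolmogorov distance $\delta>0$ from $N(0,1)$, then

$$\Delta\ge\exp(-K/\delta^2),$$

where $K$ depends only on the numbers $c_{lu}\sigma_u/\sigma_l$ for the children $l$ of $u$.

Example 5.2 shows that this bound is optimal apart from the value of $K$. The last theorem settles the assertion of [15] about regressions.

**Theorem 2.3**

(a) A linear SEM has linear regressions of all orders if and only if every component is Gaussian or a matched converging tree. Such a model is exact.

(b) Suppose that the regressions of a single order $k$ are linear, where $2\le k\le N-1$. Then every component is Gaussian or a converging tree. If no disturbance has a characteristic function that vanishes on an interval, the regressions of all orders are linear.

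**Remark 2.3** Phase one of the algorithm in [15] conditions on sets of size $N-2$. For $N\ge4$, linearity of the regressions in that phase alone therefore forces the dichotomy. The order $k=1$ is not enough, as example 5.1 shows.

## 3. NON-GAUSSIAN EXACT MODELS

We first record two identities that turn conditional moments into equations for characteristic functions. This is the standard method of [7]. We then apply them to converging trees.

### 3.1 Characteristic Function Based Identities

Let $\varphi_i$ be the characteristic function of $e_i$. Where $\varphi_i\ne0$, put

$$g_i=-\frac{\varphi_i'}{\sigma_i^2\varphi_i}.$$

This function is continuously differentiable, with $g_i(0)=0$ and $g_i'(0)=1$. Vertex $i$ is Gaussian if and only if $g_i'=1$ near $0$, because a Gaussian law is determined by its moments.

Let $\xi\in\mathbb R^N$ satisfy $\Phi(\xi):=\prod_i\varphi_i(\xi_i)\ne0$. For $a\in\mathbb R^N$, put $M_a=\sum_ia_i\sigma_i^2g_i(\xi_i)$. Differentiating $\Phi$ gives

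$$E\big[(a\cdot e)\exp(\mathrm i\,\xi\cdot e)\big]=\mathrm i\,\Phi(\xi)M_a, \tag{3}$$

$$E\big[(a\cdot e)(b\cdot e)\exp(\mathrm i\,\xi\cdot e)\big]=\Phi(\xi)\Big(\sum_ia_ib_i\sigma_i^2g_i'(\xi_i)-M_aM_b\Big). \tag{4}$$

### 3.2 Converging Trees with Matched Edges

For convolution families, the next lemma is essentially the construction of [3]. We prove it under matching alone.

**Lemma 3.1** Let $B$ be a connected set of vertices in a matched converging tree, and let $S=\sum_{i\in B}\varepsilon_i$. Let $R$ be the vector of least squares residuals of $(\varepsilon_i)_{i\in B}$ on $S$. Then $E(R|S)=0$, and $E(RR^T|S)$ is almost surely a scalar multiple of $E(RR^T)$.

Proof: By matching and independence, $E(\varepsilon_i|S)/\nu_i$ is the same at both ends of each edge in $B$. It is therefore the same for all $i\in B$, and summing shows that it equals $S/\sum_{i\in B}\nu_i$. Thus $E(R|S)=0$.

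Put $F(t)=E[RR^T\exp(\mathrm itS)]$. Suppose first that $\chi_i(t)\ne0$ for all $i\in B$. By (2), the functions $-\chi_i'/(\nu_i\chi_i)$ coincide near $t$ with one function $g$. Apply (4) to the variables $\varepsilon_i$. The terms $M_a$ vanish for linear forms uncorrelated with $S$, so

$$F(t)=g'(t)\prod_{i\in B}\chi_i(t)\cdot E(RR^T).$$

Suppose next that some $\chi_i$ vanishes in a neighborhood of $t$. Then $F(t)=0$, since every term in its expansion has a factor $\chi_i(t)$, $\chi_i'(t)$ or $\chi_i''(t)$.

All remaining points lie on the boundaries of finitely many closed sets, so they form a nowhere dense set. By continuity, $F(t)$ is a multiple of $E(RR^T)$ for every $t$. Hence any linear functional $\ell$ that vanishes on $E(RR^T)$ satisfies $E[\ell(RR^T)\exp(\mathrm itS)]=0$ for all $t$. This gives $E(\ell(RR^T)|S)=0$, and the lemma follows. ∎

**Proposition 3.1** If every component is Gaussian or a matched converging tree, the model is exact and has linear regressions of all orders.

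Proof: Components are independent, and both properties are standard for Gaussian vectors. So we consider one matched tree. Here $\lambda_ux_u$ is the sum of $\varepsilon_i$ over $u$ and its ancestors.

Fix $Z$. For $z\in Z$, let the block $B_z$ consist of the vertices whose path to the sink first meets $Z$ at $z$, including $z$ itself. Each $B_z$ is connected. Let $B_\infty$ consist of the vertices whose path misses $Z$.

The sums $S_z=\sum_{i\in B_z}\varepsilon_i$ are related to $x_Z$ by an invertible triangular map. For $u\notin Z$, the variable $\lambda_ux_u$ is a sum of some of the $S_z$ and some of the $\varepsilon_i$ from the block of $u$. Given $x_Z$, the blocks remain independent. The block $B_z$ is conditioned only on $S_z$, and $B_\infty$ keeps its law.

Lemma 3.1 now shows that every regression is linear. For the correlations there are three cases:

- If $u$ and $v$ lie in different blocks, both correlations are zero.
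- If both lie in $B_\infty$, their conditional and partial covariance matrices are equal.
- If both lie in $B_z$, these matrices are proportional by lemma 3.1, with a positive factor by remark 2.1.

In each case the correlations agree. ∎

This proves the converse part of theorem 2.1. Given weights and variances, let $\varepsilon_i$ be a centered gamma variable with scale $1$ and shape $\nu_i=\lambda_i^2\sigma_i^2$. Then (2) holds, and no vertex is Gaussian.

## 4. BIAS ANALYSIS AND NECESSITY PROOF

### 4.1 Bias Analysis

We use Jensen's inequality to show that a small bias makes one regression nearly linear, with nearly constant conditional variance. It is classical that the exact form of these two properties characterizes Gaussian laws [7]. The final smoothing step follows the usual scheme for stability theorems, which goes back to Sapogov [12].

Proof of theorem 2.2: Rescale the variables so that every $\sigma_i=1$. The constants $\kappa,K_1,K_2,\dots$ below depend only on the rescaled weights of the edges leaving $u$.

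*Step 1: a formula for the bias.* The linear form $e_u-\sum_{u<l<v}c_{lu}e_l$ lies in the span of $x_1,\dots,x_{v-1}$. By (1), it has covariance $1$ with $x_u$ and $0$ with each variable in $x_Z$. So it is a positive multiple of the residual of $x_u$ on $x_Z$. Normalize it to $R=\sum_i r_ie_i$ with $\sum_i r_i^2=1$, and note that $r_ur_j\ne0$. Put

$$n=E(R|x_Z),\qquad \omega=\operatorname{Var}(R|x_Z),$$

so that $E\omega=1-En^2$.

The variable $x_v$ equals $c_{vu}x_u+e_v$ plus a linear function of $x_Z$, and $e_v$ is independent of $(x_u,x_Z)$. Hence both correlations have the sign of $c_{vu}$, and

$$|\rho_{uv|Z}|=h(\omega),\qquad|\rho_{uv\cdot Z}|=h(1),\qquad h(w)=\sqrt{\frac{w}{w+\beta}},$$

where $\beta=(1+\sum_{u<l<v}c_{lu}^2)/c_{vu}^2$. We have $h'>0$ and $h''<0$ on $(0,\infty)$. Therefore, for some $\kappa>0$ and all $w\ge0$,

$$D(w):=h(1)+h'(1)(w-1)-h(w)\ \ge\ \kappa\min\{(w-1)^2,|w-1|\}.$$

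Taking expectations in the definition of $D$ gives

$$\Delta=h'(1)\,En^2+E\,D(\omega)\ \ge\ 0 .$$

Since $\Delta<1$, it also gives

$$(En^2)^{1/2}\le K_1\sqrt\Delta,\qquad E|\omega+n^2-1|\le K_1\sqrt\Delta. \tag{5}$$

*Step 2: characteristic functions.* Let $Y=r_je_u-r_ue_j$, so that $EY^2\le1$. This variable is proportional to $e_j+c_{ju}e_u$. When the latter is written in terms of $x$, the variable $x_u$ cancels. So $Y$ is a function of $x_Z$.

Let $\Phi(t)=E\exp(\mathrm itY)$. Where $\Phi(t)\ne0$, put

$$M(t)=r_ug_u(r_jt)+r_jg_j(-r_ut),\qquad p(t)=g_u'(r_jt)-1,\qquad q(t)=g_j'(-r_ut)-1 .$$

Then $M'=r_ur_j(p-q)$, and (3) and (4) give

$$E[n\exp(\mathrm itY)]=\mathrm i\,\Phi M,$$

$$E[(\omega+n^2-1)\exp(\mathrm itY)]=\Phi\,(r_u^2p+r_j^2q-M^2).$$

By (5) and the Cauchy–Schwarz inequality, both $|\Phi M|$ and $|(\Phi M)'|$ are at most $K_1\sqrt\Delta$. Since $|\Phi|\le 1$ and $|\Phi'|\le1$, we get $|M'|\le2K_1\sqrt\Delta/|\Phi|^2$. This bounds $p-q$. The second identity, together with (5), bounds $r_u^2p+r_j^2q$. Solving for $p$ and $q$ gives

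$$|p|+|q|\le K_2\sqrt\Delta\,/\,|\Phi|^2\quad\text{wherever }\Phi\ne0. \tag{6}$$

*Step 3: the case of equality.* If $\Delta=0$, then $p=q=0$ near $0$, so $u$ and $j$ are Gaussian. This applies to every child $j<v$ of $u$.

Conversely, suppose that $u$ and these children are Gaussian. Then $R$ involves only Gaussian disturbances and is uncorrelated with $x_Z$, so it is independent of $x_Z$. Thus $\omega=1$ and $\Delta=0$.

*Step 4: the lower bound.* Let $\Delta>0$ satisfy $K_2\Delta^{1/4}\le1/2$, and put $T=\sqrt{\log(1/\Delta)/8}$. We have

$$(\log\Phi)''=-r_j^2(1+p)-r_u^2(1+q).$$

Consider an interval around $0$, inside $[-T,T]$, on which $\Phi\ne0$ and $|p|+|q|\le1$. On it, $|\Phi(t)|\ge\exp(-t^2)\ge\Delta^{1/8}$. So (6) improves the bound to

$$|p|+|q|\le K_2\Delta^{1/4}\le1/2 .$$

By continuity, this holds on all of $[-T,T]$.

Integrating twice gives $|\log\varphi_u(t)+t^2/2|\le K_2\Delta^{1/4}t^2/2\le t^2/4$ for $|t|\le T_1:=|r_j|T$. In that range,

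$$|\varphi_u(t)-\exp(-t^2/2)|\le K_2\Delta^{1/4}\,t^2\exp(-t^2/4).$$

Esseen's smoothing inequality [4, section XVI.3] states that

$$\delta\le\frac1\pi\int_{-T_1}^{T_1}\frac{|\varphi_u(t)-\exp(-t^2/2)|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,T_1}.$$

Hence $\delta\le K_3/\sqrt{\log(1/\Delta)}$. If instead $K_2\Delta^{1/4}>1/2$, the same bound holds with a larger $K_3$, because $\delta\le1$. Rearranging proves the theorem. ∎

### 4.2 Necessity Proof

In an exact model, theorem 2.2 produces a Gaussian edge at every diverging vertex. We must spread Gaussianity from this edge to the whole component. The next lemma treats one unknown disturbance at a time.

Fix distinct $u,v\le m$. Put $Z=\{1,\dots,m\}\setminus\{u,v\}$ and $y=(x_u,x_v)^T$. For $i\le m$, equation (1) gives

$$e_i=\alpha_i\cdot y+\ell_i(x_Z),$$

with $\alpha_i\in\mathbb R^2$ and $\ell_i$ linear. Let $I=\{i\le m:\alpha_i\ne0\}$. This set consists of $u$, $v$ and their children up to $m$.

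**Lemma 4.1** Let $j\in I$, and suppose that all vertices of $I\setminus\{j\}$ are Gaussian. Suppose that

$$P=\sum_{i\in I\setminus\{j\}}\alpha_i\alpha_i^T/\sigma_i^2$$

is invertible and $P_{12}\ne0$. If $\rho_{uv|Z}$ is almost surely constant, then $j$ is Gaussian.

Proof: Put

$$\mu=-P^{-1}\sum_{i\in I\setminus\{j\}}\alpha_i\ell_i(x_Z)/\sigma_i^2,\qquad\gamma=\alpha_j^TP^{-1}\alpha_j>0,\qquad s=\alpha_j\cdot\mu+\ell_j(x_Z).$$

We have $P(y-\mu)=\sum_{i\in I\setminus\{j\}}\alpha_ie_i/\sigma_i^2$. So $e_j-s=\alpha_j\cdot(y-\mu)$ has law $N(0,\gamma)$ and is independent of $e_j$. If $f_j$ is the density of $e_j$, then $s$ has the smooth positive density $f=f_j*N(0,\gamma)$.

Given $x_Z$, the density of $y$ is proportional to the $N(\mu,P^{-1})$ density multiplied by $f_j(\alpha_j\cdot(y-\mu)+s)$. This multiplication changes the law of $\alpha_j\cdot y$ and preserves the law of $y$ given $\alpha_j\cdot y$. The new variance of $\alpha_j\cdot y$ is the variance $\tau(s)$ of the density proportional to $f_j(w)\exp(-(w-s)^2/2\gamma)$. Differentiating $f$ twice gives the identity of Hatsell and Nolte [6]:

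$$\tau=\gamma+\gamma^2(\log f)''.$$

By Gaussian regression on $\alpha_j\cdot y$ and the Sherman–Morrison formula,

$$\operatorname{Cov}(y|x_Z)=P^{-1}+\frac{\tau-\gamma}{\gamma^2}P^{-1}\alpha_j\alpha_j^TP^{-1}=\big(P+\theta\alpha_j\alpha_j^T\big)^{-1},\qquad\theta=\frac1\tau-\frac1\gamma .$$

Write $\alpha_j=(a,b)$, and let $\rho\in(-1,1)$ be the constant value of $\rho_{uv|Z}$. Almost surely, $\theta$ is a root of

$$(P_{12}+\theta ab)^2-\rho^2(P_{11}+\theta a^2)(P_{22}+\theta b^2).$$

This polynomial is not zero. Otherwise its quadratic coefficient would give $ab=0$, its linear coefficient would then give $\rho=0$, and its constant coefficient would give $P_{12}=0$.

So the continuous function $\tau$ takes at most two values outside a Lebesgue null set, and hence it is constant. Then $\log f$ is quadratic and $s$ is Gaussian. Dividing the characteristic function of $s$ by $\exp(-\gamma t^2/2)$ shows that $e_j$ is Gaussian. ∎

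**Lemma 4.2** In an exact model, every diverging vertex and all its children are Gaussian.

Proof: Let $v<j$ be the two largest children of $u$. By theorem 2.2, $u$ and all its children other than $j$ are Gaussian.

Let $m$ run in increasing order through the children of $v$ smaller than $j$, and then take $m=j$. At each step we apply lemma 4.1 to the pair $(u,v)$, with $m$ as the unknown vertex. All other vertices of $I$ are already known to be Gaussian. The vectors $\alpha_u=(1,0)$ and $\alpha_v=(-c_{vu},1)$ make $P$ invertible. The only possible common child of $u$ and $v$ is $j$, which never contributes to $P$. So $P_{12}=-c_{vu}/\sigma_v^2\ne0$. Each $m$ is therefore Gaussian, including $j$. ∎

**Lemma 4.3** In an exact model, an edge that shares a vertex with a Gaussian edge is Gaussian.

Proof: By lemma 4.2, if one edge leaving a vertex is Gaussian, then all edges leaving that vertex are. By the same lemma, we may assume that the tail of the new edge has only one child. Let $j$ be the endpoint of the new edge that is not shared. Three cases remain, and in each we apply lemma 4.1 with $j$ as the unknown vertex.

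(i) *The edge $u\to v$ is Gaussian and the new edge is $v\to j$.* Use the pair $(u,v)$ and $m=j$. The set $I\setminus\{j\}$ consists of $u$ and children of $u$, so its vertices are Gaussian. As in lemma 4.2, $P$ is invertible and $P_{12}=-c_{vu}/\sigma_v^2$.

(ii) *The edge $v\to w$ is Gaussian and the new edge is $j\to v$.* Use the pair $(j,v)$ and $m=N$. The set $I\setminus\{j\}$ consists of $v$ and its children, which are Gaussian. We have $\alpha_v=(-c_{vj},1)$, and $\alpha_l=(0,-c_{lv})$ for each child $l$ of $v$. So $P$ is invertible and $P_{12}=-c_{vj}/\sigma_v^2$.

(iii) *The edge $v\to w$ is Gaussian and the new edge is $j\to w$.* Use the pair $(j,v)$ and $m=N$. Again $I\setminus\{j\}$ contains only $v$ and children of $v$. We have $\alpha_v=(0,1)$. Among the vectors contributing to $P$, only $\alpha_w=(-c_{wj},-c_{wv})$ has a nonzero first coordinate. So $P$ is invertible and $P_{12}=c_{wj}c_{wv}/\sigma_w^2$.

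In every case $P_{12}\ne0$, so $j$ is Gaussian. ∎

Proof of theorem 2.1: A component that is not a converging tree has a diverging vertex. It has a Gaussian edge by lemma 4.2, so all its edges are Gaussian by lemma 4.3. The converse was proved in section 3.2. ∎

We turn to regressions. Write $x=Ae$, where $A$ is the inverse of the identity matrix minus $C=(c_{ij})$. The matrix $A$ is lower triangular with unit diagonal. We denote its rows by $A_v$.

Proof of theorem 2.3(b): Let $L_Z$ be the span of the rows $A_z$ with $z\in Z$. Suppose that $|Z|=k$. Every linear form in $e$ that is uncorrelated with $x_Z$ then has conditional mean zero. By (3),

$$\xi\in L_Z,\ \ \Phi(\xi)\ne0\quad\Longrightarrow\quad\big(g_i(\xi_i)\big)_{i\in V}\in L_Z\otimes\mathbb C. \tag{7}$$

The rows of $A$ are linearly independent, so $L_Z\cap L_{Z'}=L_{Z\cap Z'}$. Since $2\le k\le N-1$, every set of size one or two is an intersection of sets of size $k$. Thus (7) also holds when $|Z|$ is one or two.

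Taking $Z=\{v\}$ gives

$$g_i(A_{vi}t)=A_{vi}\,g_v(t)\quad\text{whenever }\Phi(tA_v)\ne0. \tag{8}$$

So if $A_{vi}\ne0$, then $i$ is Gaussian exactly when $v$ is. Hence $A$ is block diagonal with respect to the split into Gaussian and non-Gaussian vertices, and so is $C$. No edge joins the two kinds of vertex.

Let $i$ be non-Gaussian. We show that it has at most one child. If $A_{vi}=0$ for all $v>i$, then column $i$ of $C$ is zero and $i$ has no child. Otherwise, let $j>i$ be least with $A_{ji}\ne0$. For $v>j$, put $a=A_j$ and $b=A_v-A_{vj}A_j$. Then $(a_j,a_v)=(1,0)$ and $(b_j,b_v)=(0,1)$. So (7) for $Z=\{j,v\}$ gives, for small $s$ and $t$,

$$g_i(a_is+b_it)=a_ig_j(s)+b_ig_v(t).$$

Differentiate in $s$ at $0$. Since $a_i\ne0$, we get $g_i'(b_it)=1$ for all small $t$. As $i$ is not Gaussian, $b_i=0$, that is, $A_{vi}=A_{vj}A_{ji}$.

Column $i$ of $A$ is therefore the $i$th unit vector plus $A_{ji}$ times column $j$. Multiplying by $A^{-1}$ shows that column $i$ of $C$ is $A_{ji}$ times the $j$th unit vector. So $j$ is the only child of $i$, and the dichotomy follows.

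Finally, suppose that no $\varphi_i$ vanishes on an interval. Let $v$ be the sink of a converging tree, so that $A_{vi}=\lambda_i$ on the tree. Then (8) holds for a dense set of $t$. It says that

$$-\frac{\chi_i'(t)}{\nu_i\chi_i(t)}=\frac{g_i(\lambda_it)}{\lambda_i}$$

is the same for all $i$ in the tree. By continuity, (2) holds everywhere, and proposition 3.1 applies. ∎

Proof of theorem 2.3(a): Sufficiency and exactness are proposition 3.1. For necessity, suppose that all regressions are linear. Every component is Gaussian or a converging tree, by part (b) when $N\ge3$ and trivially when $N\le2$.

Let $i\to j$ be an edge of a converging tree, and take $Z=V\setminus\{i\}$. In the block decomposition of proposition 3.1, we have $B_j=\{i,j\}$. So $E(\varepsilon_i|x_Z)=E(\varepsilon_i\mid\varepsilon_i+\varepsilon_j)$. The left side equals the least squares projection of $\varepsilon_i$ on $x_Z$, which is a multiple of $\varepsilon_i+\varepsilon_j$. The edge is therefore matched. ∎

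## 5. EXAMPLES

### 5.1 Models and Exact Calculations

**Example 5.1** Take three vertices, unit weights, and disturbances uniform on $[-1,1]$. Table 1 compares three networks.

Table 1: Correlations in three-vertex networks

| Network | $(u,v\mid Z)$ | Partial | Conditional | Mean conditional |
|---|---|---|---|---|
| $1\to2\to3$ | $(1,2\mid3)$ | $1/2$ | $1/2$ | $1/2$ |
| $1\to3\leftarrow2$ | $(1,2\mid3)$ | $-1/2$ | $-1/2$ | $-1/2$ |
| $2\leftarrow1\to3$ | $(1,3\mid2)$ | $1/\sqrt3\approx0.577$ | $w/\sqrt{w^2+4}$ | $\sqrt2-\log(1+\sqrt2)\approx0.533$ |

The first two rows follow from proposition 3.1. In the last row, $x_1$ given $x_2$ is uniform on an interval of length $w=2-|x_2|$, and $w$ has density $w/2$ on $[0,2]$. All regressions of order one in this last model are linear by symmetry. So theorem 2.3(b) fails for $k=1$.

**Example 5.2** We show that the bound in theorem 2.2 is optimal. Take $2\leftarrow1\to3$ with unit weights. Let each disturbance have density proportional to $\exp(-w^2/2)(1+\cos Lw)$, with $L$ large. Its variance is $1+O(L^2\exp(-L^2/2))$.

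The mass of $[0,\pi/(2L)]$ exceeds its standard Gaussian mass by $(1+o(1))/(\sqrt{2\pi}L)$. So $\delta\ge c/L$ for a constant $c>0$.

Given $x_2=s$, the density of $x_1-s/2$ is proportional to

$$\exp(-w^2)\Big(\cos^2\tfrac{Ls}2+\tfrac12+2\cos\tfrac{Ls}2\cos Lw+\tfrac12\cos2Lw\Big).$$

Its variance is $\frac12+O(L^2\exp(-L^2/4))$, uniformly in $s$. Hence $\Delta=O(L^2\exp(-L^2/4))$. For large $L$, this is at most $\exp(-K'/\delta^2)$ with a fixed $K'>0$.

**Example 5.3** Exactness does not imply linear regression, so theorem 2.1 does not follow from theorem 2.3. Take any converging tree with $N\ge2$. Let $\varepsilon_i=d_i+\eta_i$, where all terms are independent, $\eta_i$ is uniform on $[-1,1]$, and $d_i$ is symmetric on $\{0,\pm3^iN\}$ with variance $1$.

Within a block $B$, different values of $(d_i)_{i\in B}$ have sums at least $3N$ apart. So the block sum determines every $d_i$ in the block, and also $\sum_{i\in B}\eta_i$. Since the $\eta_i$ are exchangeable, the conditional covariance matrix of the block is proportional to the projection orthogonal to $(1,\dots,1)$. So is the partial covariance matrix, because the $\varepsilon_i$ have equal variances.

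The block argument of proposition 3.1 now shows that the model is exact. However, $E(\varepsilon_i\mid\varepsilon_i+\varepsilon_j)=d_i+(\eta_i+\eta_j)/2$, so no edge is matched.

### 5.2 Discussion

Each of the six networks evaluated in [15] has a vertex with at least three children. By theorems 2.2 and 2.3, no model on these networks with uniform or log-normal disturbances is exact, even on average, or has all its regressions linear. This holds for every choice of nonzero weights.

The good performance reported in [15] is consistent with this. Partial correlations depend only on the covariance matrix, so they equal those of the Gaussian model with the same weights and variances. In particular, d-separation makes them vanish for all disturbances [14]. The algorithm can be justified through the covariance matrix, provided that its faithfulness assumptions are stated for partial correlations.

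## 6. CONCLUDING REMARKS

We have determined the networks on which partial correlation can stand in for conditional correlation outside the Gaussian case. For connected linear models: (i) the network must be a converging tree, and every converging tree is possible; (ii) in the non-Gaussian setting of LiNGAM [13], every diverging vertex causes a strict bias; (iii) a non-Gaussian model has all its regressions linear exactly when it is a matched converging tree.

We have not listed all disturbance laws that make a converging tree exact. Example 5.3 shows that they go beyond the matched ones. Models with hidden vertices also remain open.
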